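# How Many Gradient Steps Does Task Similarity Save? Optimal Adaptation from Multiple Meta-Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta learners often keep one initialization for each group of similar tasks, so that a new task can be solved in few gradient steps. The known guarantee for this design leaves out the steps spent on finding the group. We determine the total cost up to universal constants. Suppose that $m$ groups have initializations in a ball of radius $R$. Each convex task has a minimizer within $r$ of its group's initialization, and curvature within $\delta$ of its group's prototype loss. With $b=(\delta R^2/\epsilon)^{1/3}$, the number of steps needed for accuracy $\epsilon$ is

$$\Theta\Big(1+\log m+r\sqrt{\delta/\epsilon}+\min\big\{m,\ b^{3/2},\ b\log^{1/3}(2+m/b)\big\}\Big).$$

The lower bound holds for randomized learners that know the task distribution exactly. Thus an unknown group always has an additive price. This price can be linear in $m$ when tasks share only their optimal parameters, and it is logarithmic when they also share their curvature closely enough. We extend the analysis to testing performance with finitely many examples, and to first-order optimality for non-convex tasks.

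## 1 INTRODUCTION

Gradient-based meta learning uses past tasks to shorten the training of future ones. MAML [Finn et al., 2017] learns one initialization for this purpose. When tasks fall into several groups, no single point is close to all their optima, so later methods let the initialization depend on the task [Vuorio et al., 2019, Yao et al., 2019]. TSA-MAML [Zhou et al., 2021] clusters tasks by their estimated optimal parameters and learns $m$ initializations. It routes a new task to one of them by a short preliminary run of gradient descent.

Zhou et al. [2021] bound the excess risk in terms of the distance between the task's optimum and the initialization assigned to it. Their bound improves on that of MAML if the assignment is good. However, the learner sees a new task through its gradients, and a good assignment may itself take many steps. This leaves a basic question open: *how many gradient steps does adaptation need when tasks come in groups and the group of the new task is unknown?*

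**Contributions.** Our first contribution is a complete answer for convex tasks. Theorem 1 gives matching upper and lower bounds for all values of the parameters, with no logarithmic gap. The lower bound applies to every method of meta-training, with any number of training tasks. The table shows the special case of $L$-smooth tasks grouped by their optima alone, where $b=(LR^2/\epsilon)^{1/3}$.

| Method | Order of the number of steps |
|---|---|
| Accelerated descent from one initialization | $1+(R+r)\sqrt{L/\epsilon}$ |
| Accelerated descent from all $m$ initializations | $m\,(1+r\sqrt{L/\epsilon})$ |
| Accelerated descent with the group given for free | $1+r\sqrt{L/\epsilon}$ |
| **Optimal method (this work)** | $1+r\sqrt{L/\epsilon}+\min\{m,\ b^{3/2},\ b\log^{1/3}(2+m/b)\}$ |

Our second contribution is the method that attains the bound. It never commits to one group. Each gradient either lowers the loss or gives evidence against some initializations. The method also exploits $m$ candidate prototype losses, only one of which need resemble the task, at a total extra cost of $O(\log m)$ steps.

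Finally, we treat few-shot learning. For tasks grouped by their optima, the same number of steps gives excess population risk $\epsilon$ from a nearly optimal number of examples (Theorem 2). For non-convex tasks whose gradients are close to those of a prototype, $O(\log m)$ steps give a small population gradient (Theorem 3).

## 2 RELATED WORK

Guarantees for a learnt initialization usually depend on the spread of the optima around one point [Khodak et al., 2019]. Denevi et al. [2020] and Pan et al. [2026] choose the starting point from side information about the task. Kong et al. [2020] study how many examples are needed to learn groups of linear regression tasks. Srinivas and Blum [2024] compete with the best of $m$ warm starts at a multiplicative cost $O(m)$, and note that this factor is necessary without further structure. We show that convexity makes the cost additive.

For a single known prototype, the optimal rate under curvature similarity is known from distributed optimization [Arjevani and Shamir, 2015, Kovalev et al., 2022]. Amsel et al. [2025] approximate a matrix from a finite family with few matrix-vector products. Our prototypes are arbitrary smooth convex functions, so two of them may differ only in a small region.

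The closest work concerns smooth optimization over $\ell_p$ balls. Guzmán and Nemirovski [2015] developed the lower-bound technique. Martínez-Rubio et al. [2026] attained error $\tilde O(q^{-3})$ after $q$ steps on the $\ell_1$ ball, Ouyang [2026] treated quadratics, and Loginov et al. [2026] study the same setting. The exponent $1/3$ in our bound reflects this phenomenon. Our outer loop is a variant, without line search, of the coupling of descent steps and deep cuts due to Martínez-Rubio et al. [2026]. In these results the minimizer ranges over a whole ball. Our lower bound needs a new construction, because the minimizer is promised to be one of $m$ known points. To our knowledge, the exact dependence on $m$, the additive dependence on $r$ and the treatment of several prototypes are also new.

We use several classical tools: the center-of-gravity method and nested-interval lower bounds [Nemirovski and Yudin, 1983], halving and weighted majority [Littlestone and Warmuth, 1994], and proximal steps with relative error [Monteiro and Svaiter, 2013].

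## 3 THEORETICAL ANALYSIS OF ADAPTATION

We first formulate the problem, and then analyze the speed of adaptation and its testing performance. Norms are Euclidean and logarithms are natural. The symbols $C$, $\lesssim$ and $\asymp$ involve only universal constants.

### 3.1 FORMULATION OF TASK SIMILARITY

A function is $L$-smooth if its gradient is $L$-Lipschitz. Group $i\in[m]$ is described by an initialization $c_i\in\mathbb R^d$ with $\|c_i\|\le R$ and a smooth convex prototype $h_i$. We place no bound on the smoothness constants of the prototypes. Throughout, $R,\delta,\epsilon>0$ and $r\ge0$.

**Definition 1** (Task similarity)**.** *A differentiable convex loss $f$ with a minimizer $\theta^*$ is $(r,\delta)$-similar to group $i$ if $\|\theta^*-c_i\|\le r$ and $f-h_i$ is $\delta$-smooth.*

For twice differentiable losses, the second condition reads $\|\nabla^2f-\nabla^2h_i\|\le\delta$. Taking all $h_i=0$ and $\delta=L$ gives $L$-smooth tasks grouped by their optima, as in TSA-MAML.

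An adaptation rule knows the groups and the parameters $r,\delta,\epsilon$, but not the group of $f$. One *step* evaluates $f$ and $\nabla f$ at any chosen point. The rule outputs an evaluated point $\hat\theta$. Let $Q$ be the least $q$ such that, for every dimension and every choice of groups, some randomized $q$-step rule achieves $f(\hat\theta)-f(\theta^*)\le\epsilon$ with probability at least $2/3$ on every task similar to one of the groups.

### 3.2 ADAPTATION SPEED ANALYSIS

Define

$$a=r\sqrt{\delta/\epsilon},\qquad b=(\delta R^2/\epsilon)^{1/3},\qquad \varphi(b)=b\log^{1/3}(2+m/b),\qquad \Psi=\min\{m,\ b^{3/2},\ \varphi(b)\}.$$

**Theorem 1. (Optimal Adaptation Speed)** *For all $m,R,r,\delta,\epsilon$,*

$$Q\asymp 1+\log m+a+\Psi .$$

*The upper bound is attained by a deterministic rule. It remains true if $\theta^*$ is any point within $r$ of an initialization, whether or not it is a minimizer. The lower bound holds on average over a fixed task distribution known to the rule.*

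Appendices A and B prove the two bounds. The term $a$ is the cost of fine-tuning when the group is known. The term $\log m$ is the cost of not knowing the prototype, and $\Psi$ is the cost of not knowing the initialization. The same proofs settle the setting of TSA-MAML.

**Corollary 1.** *If all prototypes are zero and $\delta=L$, the optimal number of steps is of order $1+a+\Psi$.*

For $m\ge2$ and $C\log m\le q\le\sqrt m$, the best error after $q$ steps is therefore of order

$$\frac{Lr^2}{q^2}+\frac{LR^2\log m}{q^3}.$$

So multiple initializations do speed up adaptation: the distance between groups enters at rate $q^{-3}$ in place of $q^{-2}$. For $q\ge Cm$ the best error is of order $Lr^2/q^2$, as if the group had been revealed. This threshold is sharp. If $LR^2/\epsilon\ge m^3$, then $\Omega(m)$ steps are necessary even when one of the initializations is exactly optimal.

Theorem 1 also shows which kind of similarity permits very few steps. If $\delta\le\epsilon/(R+r)^2$, then $O(1+\log m)$ steps suffice, however ill-conditioned the tasks are. Groups that share their loss landscape can thus be exponentially cheaper to exploit than groups that share only their optima.

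### 3.3 TESTING PERFORMANCE ANALYSIS

Now a task is a distribution over examples $z$, with population risk $\mathcal L(\theta)=\mathbb E\,\ell(\theta;z)$. The rule receives $K$ independent examples. A step evaluates the average loss and gradient over any subset of them.

**Theorem 2. (Testing Performance)** *Suppose every $\ell(\cdot;z)$ is convex, $L$-smooth and $G$-Lipschitz, and $\mathcal L$ has a minimizer $\theta^*$ within $r$ of an initialization. Define $a$ and $\Psi$ with $\delta=L$. If*

$$K\ge C\Big(1+\frac{G^2(r^2+R^2\log 2m)}{\epsilon^2}\Big),$$

*then a rule with $O(1+a+\Psi)$ steps achieves $\mathbb E\,\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\epsilon$.*

The proof is in Appendix C.1. This guarantee includes the routing, and its statistical error does not grow with the number of steps. The step count is optimal when $G\ge C\sqrt{L\epsilon}$. For $m\ge2$ and small $\epsilon$, the number of examples is optimal up to the factor $\log 2m$. Under these assumptions, multiple initializations therefore save steps but do not save examples in the worst case.

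The logarithmic cost of prototypes persists without convexity.

**Theorem 3. (First-order Optimality)** *Let $h_1,\dots,h_m$ be continuously differentiable and possibly non-convex, with $\langle\nabla h_i(\theta),\theta\rangle\ge0$ whenever $\|\theta\|=B$. Suppose there is an $i$ such that, for all $\|\theta\|\le B$,*

$$\|\nabla\mathcal L(\theta)-\nabla h_i(\theta)\|\le\zeta,\qquad \mathbb E\nabla\ell(\theta;z)=\nabla\mathcal L(\theta),\qquad \mathbb E\|\nabla\ell(\theta;z)-\nabla\mathcal L(\theta)\|^2\le\sigma^2,$$

*where $\zeta\ge0$ and $\sigma>0$ are known. Let $q=\lceil25\log 2m\rceil\le K$. Then a $q$-step rule achieves, with probability at least $2/3$,*

$$\|\nabla\mathcal L(\hat\theta)\|\lesssim\zeta+\sigma\sqrt{\log(2m)/K}.$$

The proof is in Appendix C.2. The boundary condition holds, for example, for Lipschitz losses with weight decay and large $B$. Neither the dimension, nor $B$, nor any smoothness constant appears in the bound.

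## 4 AN OPTIMAL ADAPTATION METHOD

We now describe the method behind Theorem 1.

### 4.1 DESCENT AND ROUTING

The method has two components. The first turns the prototypes into a descent step.

**Lemma 1.** *Let $\lambda=100\delta$. There is a deterministic procedure* Descend *which, given $x$, returns an evaluated point $y$ with*

$$\langle\nabla f(y),x-y\rangle\ge\|\nabla f(y)\|^2/(2\lambda).\tag{1}$$

*Any $n$ calls use at most $3n+30\log m$ steps in total, and at most $3n$ if all prototypes coincide.*

The second component is a *router* with a margin $\gamma>0$. It proposes a point $z$ and revises it when it receives a *cut* $(u,\kappa)$, where $\|u\|=1$ and $\kappa\ge\gamma$. The cut is *valid* if $\langle u,z-\theta^*\rangle\ge\kappa$, and *safe* if $\langle u,z-\theta^*\rangle\ge-\kappa$. We use two routers.

**Router I.** Let $A=\mathrm{conv}\{c_1,\dots,c_m\}$. Start from the density proportional to $\exp(-2\,\mathrm{dist}(y,A)^2/\gamma^2)$, and always propose the current centroid $z$. On a cut, restrict the density to $\{y:\langle u,y-z\rangle\le0\}$.

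**Router II.** Fix $S\ge r$ and put $D=S+\gamma$. Keep a set $J$, initially $[m]$, which is preserved when the router restarts. At each start, set $z_i=c_i$ and $e_i=0$. Propose $z=\sum_{i\in J}w_iz_i$, with weights $w_i\propto\exp(-e_i/(\gamma D))$ summing to one. On a cut, compute $o_i=(\langle u,z_i-z\rangle+\kappa)_+$ for $i\in J$.

- If some $o_i>2\kappa+2S$, remove all such $i$ from $J$. We call this a *discarding* cut.
- Otherwise put $t_i=\min\{o_i,D\}$, add $t_i^2$ to $e_i$, and replace $z_i$ by the projection of $z_i-t_iu$ onto the ball of radius $r$ around $c_i$.

**Lemma 2.** *Suppose all cuts since the last start are valid, and let $\rho=R/\gamma$.*

*(i) For Router I, their number is at most $N=C\big(r^2/\gamma^2+\rho\sqrt{\log(2+m/\rho)}\big)$.*

*(ii) For Router II, suppose also that all earlier cuts were safe. Then the number of non-discarding cuts since the last start is at most $N=32r^2/\gamma^2+32(1+S/\gamma)\log m$.*

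**Algorithm 1** (Adaptation by descent and routing)

*Input:* a router, an evaluated point $\bar y$, and a bound $U\ge f(\bar y)-f(\theta^*)$.

While $U>\epsilon$, run the following phase. Then output $\bar y$.

1. Choose an integer $n\ge1$. Start the router with $\gamma=\sqrt{nU/(2\lambda)}$, and take $N$ from Lemma 2.
2. Perform $2n+\lfloor N\rfloor+1$ rounds, not counting rounds with a discarding cut. In each round:
   - take the proposal $z$, and set $y=\mathrm{Descend}\big((1-\tfrac1n)\bar y+\tfrac1nz\big)$ and $g=\nabla f(y)$;
   - if $f(y)>f(\bar y)-U/(4n)$, send the cut $u=g/\|g\|$, $\kappa=\dfrac{n\|g\|}{2\lambda}+\dfrac{U}{4\|g\|}$;
   - replace $\bar y$ by the better of $\bar y$ and $y$.
3. Halve $U$.

If $g=0$ or $J$ becomes empty, the algorithm stops and outputs its best point. Appendix A.3 specifies the router, the input and $n$.

### 4.2 IMPLEMENTATION AND DISCUSSION

**Implementation.** Router II takes $O(md)$ arithmetic operations per cut. If the prototypes are $\Lambda$-smooth, Descend needs a number of operations and prototype gradients per step that is polynomial in $m$, $d$ and $\Lambda/\delta$. Router I requires a centroid. It can be avoided by using Router II with $S=R+r$, which changes $\varphi(b)$ to $b\log^{2/3}(2m)$ in the upper bound and leaves the other terms unchanged.

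**Discussion.** The groups need not be given in advance. Suppose tasks come from $m$ unknown groups with probabilities $p_i$, and the losses of $n$ training tasks are known. Use these losses as prototypes and their minimizers as initializations. Two tasks from the same group are $(2r,2\delta)$-similar, and a new task comes from an unseen group with probability $\sum_ip_i(1-p_i)^n\le m/n$. Outside this event, Theorem 1 applies with parameters $(n,R+r,2r,2\delta)$.

The hard tasks in our lower bound cannot be quadratic. For quadratic $f$, the gradients at $0$ and at a Gaussian vector $v$ reveal every $\langle v,\nabla f(c_i)\rangle$. This almost surely identifies an exactly optimal initialization. Our construction instead contains many decoy regions, each of which looks correct until it has been explored almost completely.

## 5 CONCLUSION

We have determined, up to universal constants, the number of gradient steps needed to adapt to a convex task from one of $m$ groups. Finding the group and fine-tuning have additive costs. Grouping by optimal parameters gives a polynomial speed-up, while grouping by loss landscapes can reduce the cost of finding the group to $\log m$. The bounds are worst-case over the groups and the dimension. The exact non-convex complexity, and the need for the factor $\log 2m$ in Theorem 2, remain open.

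## A PROOF OF THE UPPER BOUNDS

Let $i^*$ denote the group of the task.

### A.1 PROOF OF LEMMA 1

We simulate a proximal step using the gradient differences on which most prototypes agree. Whenever they disagree, real steps eliminate a constant fraction of them.

**Voting.** Keep a set $I$ of prototypes across all calls, initially $[m]$. Write $H_i(p,y)=\nabla h_i(y)-\nabla h_i(p)$. To *test* a pair $(p,y)$, evaluate $\nabla f$ at both points and delete from $I$ every $i$ with

$$\|H_i(p,y)-\nabla f(y)+\nabla f(p)\|>\delta\|y-p\|.$$

The index $i^*$ is never deleted.

Say that $i$ *agrees* with $j$ on $(p,y)$ if $\|H_i(p,y)-H_j(p,y)\|\le2\delta\|y-p\|$. A *representative* of the pair is a $j\in I$ with which at least $9/10$ of $I$ agrees. Set $H(p,y)=H_j(p,y)$ for the smallest such $j$.

If a pair used below has no representative, we test it and restart the call. Since $i^*$ is not a representative, this deletes more than $1/10$ of $I$. We may therefore analyze an attempt in which every pair used has a representative. For any three such pairs, some single index agrees with all three representatives.

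**The procedure.** Let the prototypes be $\Lambda$-smooth. Put $\eta=1/(\Lambda+\lambda)$ and $\beta=4\delta/\lambda=1/25$. Choose the least integers $T$ and $k_*$ with $(1-\eta\lambda)^T\le\beta$ and $3\cdot4^{-k_*}\le\eta\delta$. Set $p_0=x$ and $v_0=\nabla f(x)$. In stage $k=0,\dots,k_*$, define

$$u_k(y)=v_k+H(p_k,y),\qquad y_0^k=p_k,\qquad y^k_{t+1}=y^k_t-\eta\big[u_k(y^k_t)+\lambda(y^k_t-x)\big]\quad(0\le t<2T).$$

Then set $p_{k+1}=y^k_T$ and $v_{k+1}=u_k(p_{k+1})$.

Finally let $y=p_{k_*}$, compute $H(p_k,y)$ for all $k\le k_*$, and test $(x,y)$. Restart if this test deletes more than $1/10$ of $I$. Otherwise return $y$.

Each attempt uses at most three steps. There are at most $\log m/\log(10/9)\le10\log m$ restarts over all calls, and none if the prototypes coincide. It remains to prove (1).

**The stages contract.** Put $s_k=\|p_{k+1}-p_k\|$ and $D_k=\max_{t\le2T}\|y^k_t-p_k\|$. For two iterates $y',y''$ of stage $k$, an index $i$ that agrees on both pairs satisfies

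$$\|u_k(y')-u_k(y'')-\nabla h_i(y')+\nabla h_i(y'')\|\le4\delta D_k .$$

The map $y'\mapsto y'-\eta(\nabla h_i(y')+\lambda y')$ is $(1-\eta\lambda)$-Lipschitz for every $i$. Summing a geometric series gives

$$\|y^k_{j+t}-y^k_t\|\le(1-\eta\lambda)^t\|y^k_j-y^k_0\|+\beta D_k\qquad(j+t\le2T).$$

For $t\le T$ this yields both $\|y^k_{T+t}-y^k_T\|\le2\beta D_k$ and $\|y^k_{T+t}-y^k_t\|\le s_k+\beta D_k$. By the triangle inequality $D_k\le2s_k+3\beta D_k$, so $D_k\le3s_k$.

Next let $y'$ be an iterate of stage $k+1$ and $y''$ an iterate of stage $k$. Then

$$u_{k+1}(y')-u_k(y'')=H(p_k,p_{k+1})+H(p_{k+1},y')-H(p_k,y'').$$

For an index $i$ that agrees on these three pairs, the right side is within $4\delta(D_k+D_{k+1})$ of $\nabla h_i(y')-\nabla h_i(y'')$. Comparing the first $T$ iterations of the two stages gives

$$s_{k+1}\le\beta s_k+\beta(D_k+D_{k+1})\le4\beta s_k+3\beta s_{k+1}.$$

Hence $s_{k+1}\le s_k/4$. It follows that $\|y-p_k\|\le\frac43s_k$ and $\|y-x\|\ge\frac23s_0$.

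**The residual is small.** The first iteration of the last stage shows that

$$\|v_{k_*}+\lambda(y-x)\|\le D_{k_*}/\eta\le\delta s_0 .$$

For $k<k_*$, a common agreeing index gives

$$\|H(p_k,y)-H(p_k,p_{k+1})-H(p_{k+1},y)\|\le2\delta\big(\tfrac43+1+\tfrac13\big)s_k .$$

Summing over $k$ and using $H(y,y)=0$, we obtain $\|\nabla f(x)+H(x,y)-v_{k_*}\|\le8\delta s_0$.

If $y$ is returned, some index both survives the final test and agrees with the representative of $(x,y)$. Thus $\|\nabla f(y)-\nabla f(x)-H(x,y)\|\le3\delta\|y-x\|$. Altogether,

$$\|\nabla f(y)+\lambda(y-x)\|\le3\delta\|y-x\|+9\delta s_0\le\lambda\|y-x\|.$$

Squaring gives (1). ∎

### A.2 PROOF OF LEMMA 2

**Part (i).** Rescale so that $\gamma=2$, and hence $\|c_i\|\le2\rho$. Let $\xi$ be a standard Gaussian vector. For a compact set $E$, put

$$W(E)=(2\pi)^{-d/2}\int e^{-\mathrm{dist}(y,E)^2/2}\,dy .$$

We use three published facts.

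- For a log-concave probability density, every halfspace containing the centroid has mass at least $1/e$ [Lovász and Vempala, 2007].
- The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [Šidák, 1967].
- For compact convex $E$, $\log W(E)\le\mathbb E\sup_{c\in E}\langle\xi,c\rangle$ [McMullen, 1991, Vitale, 1996].

The router's density is log-concave. Normalize it to have initial mass $W(A)$. After $t$ cuts, its remaining mass is at most $(1-1/e)^tW(A)$.

If the cuts are valid, the remaining region contains $\theta^*+P$, where $P=\{y:|\langle u_j,y\rangle|\le2\text{ for all }j\le t\}$. On this region the density dominates that of $c_{i^*}+\xi$. Since $P$ is symmetric and $\cosh\ge1$,

$$\Pr(c_{i^*}+\xi\in\theta^*+P)\ge e^{-r^2/2}\Pr(\xi\in P)\ge e^{-r^2/2}\,0.95^t .$$

Therefore $t\lesssim r^2+\log W(A)$.

To bound $W(A)$, fix an integer $p\ge1$ and round convex coefficients down to multiples of $1/p$. This covers $A$ by at most $\binom{m+p}{p}$ translates of

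$$E=\Big\{\sum_i\mu_ic_i:\ 0\le\mu_i\le1/p,\ \sum_i\mu_i\le1\Big\}.$$

For $v\ge0$ we have $\sup_{c\in E}\langle\xi,c\rangle\le v+\frac1p\sum_i(\langle\xi,c_i\rangle-v)_+$. With $v=2\rho\sqrt{2\log(2+m/p)}$, the expectation is at most $v+2\rho$. As $W$ is translation invariant and subadditive over covers,

$$\log W(A)\lesssim p\log(2+m/p)+\rho\sqrt{\log(2+m/p)}.$$

Let $l=\log(2+m/\rho)$. If $\rho\ge\sqrt l$, the choice $p=\lceil\rho/\sqrt l\rceil$ gives $\log W(A)\lesssim\rho\sqrt l$. Otherwise $\log m\lesssim l$, and the third fact gives $\log W(A)\le2\rho\sqrt{2\log m}\lesssim\rho\sqrt l$ directly.

**Part (ii).** A safe cut has $o_{i^*}\le2r+2\kappa$, so $i^*$ stays in $J$. For a valid non-discarding cut with $t_{i^*}>0$, we have $\langle u,z_{i^*}-\theta^*\rangle\ge t_{i^*}$. The update then lowers $\|z_{i^*}-\theta^*\|^2$ by at least $t_{i^*}^2$. Hence $e_{i^*}\le r^2$ throughout.

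The potential $\Phi=\sum_{i\in J}e^{-e_i/(\gamma D)}$ therefore stays in $[e^{-r^2/(\gamma D)},m]$, and it never increases. On a non-discarding cut, $\sum_iw_io_i\ge\kappa$ and $t_i\ge o_iD/(2\kappa+2S)$. Thus

$$\sum_iw_it_i\ge\frac{\kappa(S+\gamma)}{2(\kappa+S)}\ge\frac\gamma2 .$$

For $0\le t\le D$ we have $1-e^{-t^2/(\gamma D)}\ge(t-\gamma/4)/(8D)$. Indeed, this is trivial for $t\le\gamma/4$, and otherwise $t^2/(\gamma D)\ge t/(4D)$. So each non-discarding cut multiplies $\Phi$ by at most $1-\gamma/(32D)$, which proves the bound. ∎

### A.3 UPPER BOUNDS IN THEOREM 1 AND COROLLARY 1

Write $\Delta(y)=f(y)-f(\theta^*)$. We may assume $\Delta\ge0$ at every point returned by Descend, since otherwise the output is already accurate.

**One phase.** Let $x=(1-\tau)\bar y+\tau z$ with $0<\tau\le1$, let $y=\mathrm{Descend}(x)$, and let $g=\nabla f(y)$. We have

$$\tau(z-\theta^*)=(x-y)+(1-\tau)(y-\bar y)+\tau(y-\theta^*).$$

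By (1) and convexity at $y$,

$$\tau\langle g,z-\theta^*\rangle\ge\frac{\|g\|^2}{2\lambda}+f(y)-f(\bar y)+\tau\Delta(\bar y).\tag{2}$$

When Algorithm 1 sends a cut, (2) with $\tau=1/n$ gives

$$\langle g,z-\theta^*\rangle\ge\frac{n\|g\|^2}{2\lambda}-\frac U4+\Delta(\bar y).$$

So the cut is always safe, and it is valid if $\Delta(\bar y)\ge U/2$. Also $\kappa\ge\gamma$, by the inequality of arithmetic and geometric means.

Suppose a phase starts with $\Delta(\bar y)\le U$ and ends with $\Delta(\bar y)\ge U/2$. Then all its cuts are valid, so at most $N$ of them are non-discarding. Each round without a cut lowers $f(\bar y)$ by at least $U/(4n)$, so there are at most $2n$ such rounds. This contradicts the length of the phase. Hence $\Delta(\bar y)\le U$ is maintained, and the output is $\epsilon$-accurate.

We now count calls to Descend for three configurations. Put $a_U=r\sqrt{\lambda/U}$ and $b_U=(\lambda R^2/U)^{1/3}$, so that $r^2/\gamma^2=2a_U^2/n$ and $\rho^2=2b_U^3/n$.

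**The bound $1+a+\varphi(b)$.** Use Router I and start from $\bar y=\mathrm{Descend}(0)$. By (2) with $\tau=1$, we may take $U=\lambda(R+r)^2/2$. There are then $O(\log(2+a+b))$ phases.

Choose $n=1+\lfloor a_U+\varphi(b_U)\rfloor$ and let $l=\log(2+m/b_U)$. Then $\rho\le\sqrt2\,b_Ul^{-1/6}$. Since $\rho\sqrt{\log(2+m/\rho)}$ is increasing in $\rho$, it is $O(b_Ul^{1/3})$. Hence $N\lesssim n$.

The $j$-th phase from the end has $U\ge2^{j-1}\epsilon$. Its cost is

$$O\big(1+2^{-j/2}a+2^{-j/3}j^{1/3}\varphi(b)\big).$$

These costs sum to $O(1+a+\varphi(b))$.

**The bound $a+m$.** Use Router II with $S=r$. There are at most $m$ discarding cuts in the entire run.

To obtain the input, start the router with $\gamma=r+\sqrt{\epsilon/\lambda}$. Repeatedly compute $y=\mathrm{Descend}(z)$ and send the cut $(g/\|g\|,\gamma)$. By (2) with $\tau=1$,

$$\langle g,z-\theta^*\rangle\ge\|g\|\sqrt{2\Delta(y)/\lambda}.$$

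These cuts are safe, and they are valid unless $\Delta(y)<\lambda\gamma^2/2$. By Lemma 2, after $O(1+\log m)$ non-discarding cuts the best point has gap at most $U=\lambda\gamma^2/2$.

There remain $O(\log(2+a))$ phases. With $n=1+\lfloor a_U\rfloor$, each has $O(1+a_U+(1+\sqrt{a_U})\log m)$ counted rounds. The total, including discarding rounds, is

$$O\big(m+a+(\sqrt a+\log(2+a))(1+\log m)\big)=O(m+a).$$

**The bound $1+a+b^{3/2}$.** Apply the preceding configuration with the single initialization $0$ and radius $R+r$.

Taking the best configuration and applying Lemma 1 proves both upper bounds. The argument never used that $\theta^*$ is a minimizer. ∎

**Avoiding the centroid.** For the claim in Sec. 4.2, we may assume $r\le R$ and $b\ge\log^{4/3}(2m)$, since otherwise the third configuration suffices. Use the first configuration with Router II, $S=R+r$ and $n=1+\lfloor a_U+b_U\log^{2/3}(2m)\rfloor$. No cut is discarding, because $\|z_i-z\|\le2S$. Lemma 2 gives $N\lesssim n+\log m$. Summing over the $O(\log(2+b))$ phases gives $O(a+b\log^{2/3}(2m))$ calls.

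## B PROOF OF THE LOWER BOUNDS

Each bound uses a fixed task distribution. We may therefore fix the random seed and consider deterministic rules.

### B.1 A TASK DISTRIBUTION WITH DECOYS

**Lemma 3.** *Let $s,k\ge1$ be integers with $512s^3k^2\le\delta R^2/\epsilon$. There are $s2^k$ points of norm $R$, and a distribution over convex, $\delta$-smooth, $\sqrt{\delta\epsilon}$-Lipschitz losses each minimized at one of these points, such that every rule with at most $sk/10$ steps has error above $\epsilon$ with probability more than $1/2$.*

**Construction.** Put $n=sk$, $\eta=1/(8ns)$ and $L_0=4/\eta$. The space has $s$ blocks, and block $i$ has coordinates $x_{i0},x_{i1},\dots,x_{ik}$. Write $w_i(x)=x_{i0}/\sqrt k$. For $\omega\in\{\pm1\}^k$, let $c_{i,\omega}$ equal $(\sqrt k,\omega)$ on block $i$ and zero elsewhere. These points have norm $\sqrt{2k}$.

For each of the $n$ *positions* $j=(i,t)$ with $t\ge1$, draw a uniform sign $\xi_j$. Give each position $4n$ *cards* $(j,l)$, where $0\le l<4n$, and mark each card with probability $1/n$. All these choices are independent. Consider the following affine pieces:

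- the constant $0$, and the function $\frac1s\big(1-\sum_iw_i(x)\big)$;
- for each marked card $(j,l)$ in block $i$, the function $w_i(x)-\xi_jx_j-l\eta$;
- for each block $i$, the *decoy* $w_i(x)-4n\eta=w_i(x)-\frac1{2s}$.

Let $F_0$ be the maximum of all pieces. For $i\in[s]$, let $F_i$ be the maximum with decoy $i$ omitted. For $0\le i\le s$, define

$$f_i(x)=\min_y\Big\{F_i(y)+\frac{L_0}2\|y-x\|^2\Big\}.$$

Every piece is $\sqrt2$-Lipschitz. So $f_i$ is convex, $L_0$-smooth and $\sqrt2$-Lipschitz, and $F_i-1/L_0\le f_i\le F_i$.

For $i\ge1$, all pieces of $F_i$ are nonpositive at $c_{i,\omega}$ when $\omega$ lists the signs of block $i$. Hence $f_i$ attains its minimum value $0$ there. In contrast, writing $\bar w$ for the average of the $w_i$,

$$F_0\ge\max\Big\{\bar w-\frac1{2s},\ \frac1s-\bar w\Big\}\ge\frac1{4s}.$$

Thus $f_0>1/(8s)$ everywhere. The task is $f_{i^*}$, with $i^*$ uniform on $[s]$ and independent of the signs and marks.

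**Locality.** Call a piece *relevant* at $x$ if its value there is at least $F_0(x)-\eta$. The minimizer $y$ defining $f_0(x)$ is within $\sqrt2/L_0$ of $x$, so every piece changes by at most $\eta/2$ between $x$ and $y$. Irrelevant pieces are therefore strictly below $F_0$ near $y$. By convexity, deleting any of them leaves $y$ the minimizer. It changes neither $f_0(x)$ nor $\nabla f_0(x)=L_0(x-y)$.

**Each step reveals few positions.** Run the rule on $f_0$, revealing the random variables gradually. To *expose* a position means to reveal its sign and inspect all its cards. At a query $x$, give card $(j,l)$ in block $i$ the *height* $w_i(x)+|x_j|-l\eta$. This is an upper bound on the value of its piece.

Inspect the uninspected cards in order of decreasing height. Whenever such a card is marked, expose its position $j$. Call this a *hit* if $-\xi_jx_j=|x_j|$. After the first hit for this query, at height $H$ say, continue only through heights at least $H-\eta$. If there is no hit, all cards get inspected.

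A hit implies $F_0(x)\ge H$. So in both cases every card left uninspected has height below $F_0(x)-\eta$. By locality, the answer to the query is determined by the revealed variables. Every decision thus depends only on revealed variables, and the unrevealed ones keep their original independent laws.

Each exposure is a hit with conditional probability at least $1/2$. Hence at most $2$ positions are exposed in expectation up to and including the first hit. After it, the search visits only cards with height in $[H-\eta,H]$. There are at most $2n$ of these, so they cause at most $2$ further exposures in expectation. Therefore $q$ steps expose at most $4q$ positions in expectation.

**Few decoys are seen.** Every card in block $i$ has height at least the value of decoy $i$. If that decoy is relevant at some query, then all cards of the block have been inspected by the end of that query. Every position in the block is then either exposed or has no marked card. A given position has no marked card with probability at most $e^{-4}$.

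The expected number of blocks whose decoy is ever relevant is thus at most $(4q+e^{-4}n)/k$. The run on $f_0$ is independent of $i^*$. For $q\le n/10$, decoy $i^*$ is therefore ever relevant with probability at most

$$4q/n+e^{-4}<1/2 .$$

If it is never relevant, locality and induction show that the runs on $f_0$ and $f_{i^*}$ coincide. Every evaluated point then has $f_{i^*}=f_0>1/(8s)$.

**Scaling.** Take $f(x)=8s\epsilon\,f_{i^*}(x\sqrt{2k}/R)$. The candidate points now have norm $R$, and the error exceeds $\epsilon$. The smoothness constant is $512s^3k^2\epsilon/R^2\le\delta$. The Lipschitz constant is $16s\sqrt k\,\epsilon/R\le\sqrt{\delta\epsilon}$. ∎

### B.2 THE TERMS $\Psi$ AND $a$

Take all prototypes to be zero and put $b'=b/8$. Lemma 3 gives $Q>sk/10$ whenever $s2^k\le m$ and $sk^{2/3}\le b'$. We may assume $m\ge2$ and $b'\ge1$, since otherwise $\Psi\lesssim1\le Q$.

If $m<2b'$, take $k=1$ and $s=\lfloor m/2\rfloor$. This gives $Q\gtrsim m$. Otherwise take

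$$k=\big\lfloor\min\{\log_2(m/b'),\ b'^{3/2}\}\big\rfloor,\qquad s=\lfloor b'/k^{2/3}\rfloor .$$

Both are at least one and satisfy the constraints. Hence $Q\gtrsim b'k^{1/3}\gtrsim\min\{\varphi(b),b^{3/2}\}$. In both cases $Q\gtrsim\Psi$.

For the term $a$, we may assume $a^2\ge512$. Place all initializations at $0$. Apply Lemma 3 with $r$ in place of $R$, $s=1$ and $k=\lfloor a/\sqrt{512}\rfloor$. This gives $Q\gtrsim a$ and completes the proof of Corollary 1. ∎

### B.3 THE TERM $\log m$

Let $k=\lfloor\log_2m\rfloor\ge1$. For each binary string $\omega$ of length at most $k$, we build an open interval $I_\omega$ and a smooth strongly convex function $h_\omega$ minimized in $I_\omega$. Start with $(-R,R)$ and $x^2$.

Given $h_\omega$, choose an infinitely differentiable bump $\psi$, compactly supported in $I_\omega$, whose derivative is nonzero at the minimizer of $h_\omega$. Scale it so that $h_{\omega0}=h_\omega+\psi$ and $h_{\omega1}=h_\omega-\psi$ remain strongly convex. Their minimizers lie in $I_\omega$, on opposite sides of the old one. Choose disjoint intervals $I_{\omega0},I_{\omega1}\subset I_\omega$ around them.

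Finally, multiply all functions by one constant, so that for each $\omega$ of length $k$, every $\epsilon$-optimal point of $h_\omega$ lies in $I_\omega$. These $2^k$ functions and their minimizers form the groups, repeated if necessary. The task is $h_\omega$ for a uniform $\omega$ of length $k$.

At a query $x$, reveal further bits of $\omega$ until the revealed prefix $\omega'$ satisfies $x\notin I_{\omega'}$, or until all bits are known. The answer is then that of $h_{\omega'}$. Each new bit ends this process with probability at least $1/2$, so $q$ steps reveal at most $2q$ bits in expectation. Success forces all $k$ bits to be revealed, so it has probability at most $2q/k$. Thus $Q\ge k/3$.

Together with Appendix B.2, this proves Theorem 1. ∎

## C PROOFS FOR FEW-SHOT LEARNING

### C.1 PROOF OF THEOREM 2

It suffices to obtain error $O(\epsilon)$ and then rescale $\epsilon$. We may assume $\epsilon\le L(R+r)^2$, since otherwise the point $0$ is accurate enough. Take $K$ even, and let $\hat f$ be the empirical loss on the first half of the examples. Put $\mu=\min\{L,\epsilon/r^2\}$, so that $G^2/(\mu K)\lesssim\epsilon$. Define

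$$M(c)=\min_u\Big\{\mathcal L(u)+\frac\mu2\|u-c\|^2\Big\},$$

and define $\hat M$ in the same way from $\hat f$.

**Choosing an initialization.** Apply Corollary 1, with reference point $\theta^*$, to the convex $2L$-smooth function $\hat f+\frac\mu2\mathrm{dist}(\cdot,A)^2$. Let $\hat c$ be the projection of the output onto $A$. This takes $O(1+a+\Psi)$ steps and gives

$$\hat M(\hat c)\le\hat f(\theta^*)+3\epsilon/2 .$$

By strong convexity, replacing one example moves the minimizer $\hat u(c)$ defining $\hat M(c)$ by at most $4G/(\mu K)$. The stability argument of Bousquet and Elisseeff [2002] then gives, for each fixed $c$,

$$M(c)\le\mathbb E\hat M(c)+4G^2/(\mu K).$$

Since $\nabla\hat M(c)=\mu(c-\hat u(c))$, replacing one example changes $\hat M(c)-\hat M(c')$ by at most $4G\|c-c'\|/K$. By McDiarmid's inequality, the centered process $Z_c=\mathbb E\hat M(c)-\hat M(c)$ has increments of sub-Gaussian norm at most $\nu\|c-c'\|$, with $\nu=CG/\sqrt K$.

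For any such process, Talagrand's comparison inequality [Vershynin, 2018, Corollary 8.6.3] states that $\mathbb E\sup_{c\in A}Z_c\le C\nu\,\mathbb E\sup_{c\in A}\langle\xi,c\rangle$, with $\xi$ standard Gaussian. The last expectation is at most $R\sqrt{2\log m}$. Hence

$$\mathbb E\,M(\hat c)\le\mathcal L(\theta^*)+O(\epsilon).$$

**Fine-tuning.** Condition on $\hat c$, and let $u$ attain $M(\hat c)$. We run accelerated stochastic gradient descent [Lan, 2012] on the second half of the examples. Put $A_t=t(t+1)/2$. Let $n=O(1+a)$ be the least integer with $\beta:=\mu A_n\ge4L$.

Suppose first that $n\le K/2$. Starting from $y_0=z_0=\hat c$, set

$$x_t=\frac{A_{t-1}y_{t-1}+tz_{t-1}}{A_t},\qquad z_t=z_{t-1}-\frac t\beta\hat g_t,\qquad y_t=\frac{A_{t-1}y_{t-1}+tz_t}{A_t}.$$

Here $\hat g_t$ is the gradient at $x_t$ on a fresh batch of at least $K/(4n)$ examples. Smoothness and convexity give

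$$A_t\big(\mathcal L(y_t)-\mathcal L(u)\big)\le A_{t-1}\big(\mathcal L(y_{t-1})-\mathcal L(u)\big)+t\langle\nabla\mathcal L(x_t),z_t-u\rangle+L\|z_t-z_{t-1}\|^2 .$$

With $e_t=\nabla\mathcal L(x_t)-\hat g_t$, the last two terms sum to at most

$$\frac\beta2\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2\big)+t\langle e_t,z_{t-1}-u\rangle+\frac{t^2\|e_t\|^2}\beta .$$

The inner product has mean zero, and $\mathbb E\|e_t\|^2\le4nG^2/K$. Summing over $t$ yields

$$\mathbb E\,\mathcal L(y_n)\le M(\hat c)+16G^2/(\mu K).$$

If $n>K/2$, run instead $K/2$ steps of ordinary stochastic gradient descent from $\hat c$, with step size $2/(\mu K)$. By the usual telescoping bound, the average iterate has expected risk at most $M(\hat c)+G^2/(\mu K)$. In both cases the excess risk is $O(\epsilon)$. ∎

**Optimality.** For the number of steps, apply Lemma 3 with accuracy $3\epsilon$ to tasks supported on a single example, and use Markov's inequality.

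For the number of examples, let $p=32\epsilon/(GR)$ and $\ell(x;z)=\psi(x)+Gzx/2$ on the real line. Here $z\in\{\pm1\}$ has mean $\pm p$, and $\psi'(x)$ is $Gpx/(2R)$ clipped to $[-Gp,Gp]$. For small $\epsilon$ these losses satisfy the assumptions, and the two tasks have minimizers $\mp R$. An output of the wrong sign costs at least $8\epsilon$. So the rule must determine the sign of the mean of $z$, which requires $K\gtrsim p^{-2}\asymp G^2R^2/\epsilon^2$. With initialization $0$, the same argument applies with $r$ in place of $R$.

### C.2 PROOF OF THEOREM 3

Split the examples into $q$ batches of size at least $K/(2q)$. Put $\nu=10\sigma\sqrt{2q/K}$ and $\eta=\zeta+\nu$. Start with weights $w_i=1$. In each round, consider the field

$$V(x)=\sum_iw_i\,\frac{\nabla h_i(x)}{\max\{\|\nabla h_i(x)\|,\eta\}} .$$

It is continuous and satisfies $\langle V(x),x\rangle\ge0$ when $\|x\|=B$. By Brouwer's theorem it has a zero $x$ in the ball. Evaluate the gradient $\hat g$ at $x$ on a fresh batch. Halve the weight of every $i$ with $\|\nabla h_i(x)-\hat g\|>\eta$. After $q$ rounds, output the point of a uniformly random round among those with $\|\hat g\|\le2\eta$, or any evaluated point if there is no such round.

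Suppose $\|\hat g\|>2\eta$ in some round. Every vector within $\eta$ of $\hat g$ has norm above $\eta$ and makes an angle of at most $30^\circ$ with $\hat g$. Since $\langle V(x),\hat g\rangle=0$, the corresponding indices carry at most a fraction $1/(1+\sqrt3/2)<0.6$ of the weight. So the round multiplies the total weight by at most $0.8$.

Call a round *noisy* if $\|\hat g-\nabla\mathcal L(x)\|>\nu$. Each round is noisy with probability at most $1/100$. With probability at least $0.9$, at most $q/10$ rounds are therefore noisy.

The weight of the true prototype is halved only in noisy rounds. On this event, the number of rounds with $\|\hat g\|>2\eta$ is thus at most

$$\frac{\log m+(q/10)\log2}{\log1.25}\le\frac q2 .$$

The selected round is then noisy with probability at most $1/5$. Hence, with probability at least $0.72$,

$$\|\nabla\mathcal L(\hat\theta)\|\le2\eta+\nu\lesssim\zeta+\sigma\sqrt{\log(2m)/K}.\qquad∎$$
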